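\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LD}{\mathbf{LD}}
\newcommand{\sg}{^{\langle p-1\rangle}}

\begin{document}

\title{\bf When does one contour of an $L_q$-norm zonoid depth determine the data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Abstract}\end{center}

All contours of an $L_q$-norm zonoid depth are dilates of one centrally symmetric convex surface. We ask how much of the data this surface retains. Let the dimension be at least two, and let $q\in(1,\infty)$ be neither rational nor a quadratic irrational. Among finitely supported distributions with nonsingular covariance, one contour of known level determines the distribution up to reflection in its mean, unless the distribution is balanced along every line through some point. In that case we describe all distributions of this class with the same depth. The depth values on any nonempty open set carry the same information as a contour. For distributions with at most $n$ atoms, these results hold for all but finitely many $q$. Examples show that they fail for $q=1,\infty$ and for infinitely many rational $q$, including $2$ and $4$.

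\vspace{2mm}
{\small {\bf\itshape Key words:} $L_q$-norm zonoid depth; Depth contour; Characterization property; Equimeasurability}

\vspace{2mm}
{\small {\bf Mathematics Subject Classification Codes:} 62H05; 52A21; 46B04}

\section{Introduction}

Since \citet{Tukey} introduced the halfspace depth, depth functions have served to order multivariate observations and to display them through nested contours. How much such a display retains depends on the depth. The halfspace depth characterizes finitely supported distributions \citep{SR,Koshevoy}, although not general ones \citep{Nagy}. The zonoid depth characterizes all distributions with a finite mean \citep{KM}. These results use the whole family of contours. At the other extreme, the contours of the Mahalanobis depth are dilates of one ellipsoid, and they retain only the mean and the covariance matrix.

To obtain a relative of the zonoid depth that stays positive outside the convex hull of the data, \citet{LLL} introduced the $L_q$-norm zonoid depths. For a distribution $P=\sum_i w_i\delta_{x_i}$ on $\R^d$ and $q\in[1,\infty]$, they are given by
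\[
\LD_q(x,P)=\frac1{1+S_q(x,P)},
\]
where, with the usual convention for $q=\infty$,
\[
S_q(x,P)=\inf\Big\{\Big(\sum_i w_i|g_i-1|^q\Big)^{1/q}:\ \sum_i w_ig_i=1,\ \sum_i w_ig_ix_i=x\Big\}.
\]
The sample depth is the case of an empirical measure. Those authors showed that $q=2$ gives the Mahalanobis depth, and their plots show contours that adapt to the data for other $q$. They did not ask how far this adaptation goes.

One might expect it not to go far. As Proposition~\ref{prop:dual} below shows, the contours for a given $q$ are all dilates of a single surface, which is symmetric about the mean however skewed the data are. We prove that, for $d\ge2$ and $q$ outside an explicit countable set, this surface nevertheless determines the number of atoms, their positions and their weights, up to one global reflection. There is exactly one exceptional class of distributions, and we describe it. When the number of atoms is bounded, only finitely many $q$ have to be excluded.

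The closest earlier result that we know is the equimeasurability theorem of \citet{Plotkin} and \citet{Rudin}; see also \citet{Hardin}. It implies that, if $p$ is not an even integer and $E\|X\|^p<\infty$, the values $E|u^\top X-c|^p$ for \emph{all} $u$ and $c$ determine the law of $X$. A contour of $\LD_q$ reveals only the \emph{minimum} over $c$ of these values, with $p$ conjugate to $q$, and does not reveal the minimizer. Our result is thus an equimeasurability theorem for the quotient of $L_p$ by the constants, in the finitely supported case. Its exceptions are different: it fails for $p=4/3$, where the classical theorem holds. Minima of the same kind occur as energies of networks with power-law edges; see \citet{Net} for a recent study of three-terminal networks.

Section~\ref{sec:main} states the results and explains the method. Section~\ref{sec:ex} illustrates the exceptions, and Section~\ref{sec:end} lists what remains open. The proofs are in the Appendix.

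\section{Methodology and main results}\label{sec:main}

Let $\mathcal P_d$ be the class of finitely supported probability measures on $\R^d$ with nonsingular covariance matrix. We write $P=\sum_iw_i\delta_{x_i}$ with distinct atoms $x_i$ and positive weights $w_i$. Let $\mu_P$ be the mean of $P$, and let $\check P$ be the image of $P$ under $x\mapsto2\mu_P-x$. The contour of level $\alpha\in(0,1)$ is $\{x:\LD_q(x,P)=\alpha\}$. Throughout,
\[
1/p+1/q=1,\qquad y^{\langle r\rangle}=|y|^r\operatorname{sgn}y .
\]

We start from an elementary duality, which exhibits $\LD_q$ as a projection depth in the sense of \citet{Zuo}.

\begin{proposition}\label{prop:dual}
Let $X\sim P\in\mathcal P_d$ and $q\in[1,\infty]$. Put $N_P(u)=\min_{c\in\R}\|u^\top X-c\|_{L_p}$. Then
\[
S_q(x,P)=\max_{u\ne0}\frac{u^\top(x-\mu_P)}{N_P(u)} .
\]
Hence the contour of level $\alpha$ is $\mu_P+(1/\alpha-1)\,\partial B_P$, where $B_P$ is the origin-symmetric convex body with support function $N_P$.
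\end{proposition}

In particular, $P$ and $\check P$ always have the same depth. There is a second source of ambiguity. Let $1<q<\infty$. Call $P$ \emph{balanced}, with \emph{hub} $\gamma$, if for every unit vector $e$,
\[
\sum_{i:\ x_i=\gamma+r_ie} w_i\,r_i\sg=0 ,
\]
where the sum runs over the atoms on the line $\gamma+\R e$. Centrally symmetric distributions are balanced. For a balanced $P$ and a one-dimensional subspace $\ell$ with unit vector $e_\ell$, put
\[
m_P(\ell)=\sum_{x_i\in\gamma+\ell}w_i\|x_i-\gamma\|^p .
\]
The minimum defining $N_P(u)$ is then attained at $c=u^\top\gamma$, so
\begin{equation}\label{eq:bal}
N_P(u)^p=\sum_\ell m_P(\ell)\,|u^\top e_\ell|^p .
\end{equation}
The depth therefore sees only $\mu_P$ and $m_P$.

Call $q\in(1,\infty)$ \emph{admissible} if it is neither rational nor a quadratic irrational. Our main result says that for such $q$ there is no third source of ambiguity.

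\begin{theorem}\label{th:main}
Let $d\ge2$, let $q$ be admissible, and let $P,Q\in\mathcal P_d$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\LD_q(\cdot,P)=\LD_q(\cdot,Q)$ on some nonempty open subset of $\R^d$.
\item[(b)] For some $\alpha\in(0,1)$, the contours of level $\alpha$ of $P$ and $Q$ coincide.
\item[(c)] Either $Q\in\{P,\check P\}$, or $P$ and $Q$ are both balanced, with $\mu_P=\mu_Q$ and $m_P=m_Q$.
\end{enumerate}
\end{theorem}

The theorem needs neither general position nor prior knowledge of the weights or of the number of atoms. A balanced $P$ always has infinitely many competitors: one may put a symmetric pair of atoms on each line $\mu_P+\ell$ with $m_P(\ell)>0$, choose their weights freely with total one, and adjust their radii to match $m_P$. So, for admissible $q$, one contour determines $P$ in $\mathcal P_d$ up to reflection if and only if $P$ is not balanced.

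When the number of atoms is bounded, most inadmissible $q$ are covered as well.

\begin{theorem}\label{th:finite}
Let $\mathcal E_n$ be the set of $q\in(1,\infty)$ for which the equivalence in Theorem~\ref{th:main} fails for some $d\ge2$ and some $P,Q\in\mathcal P_d$ with at most $n$ atoms each. Then $\mathcal E_n$ is finite for every $n$.
\end{theorem}

For a given $n$, the equivalence thus holds for all sufficiently large finite $q$, integers included, and for all $q>1$ sufficiently close to $1$. The balanced exception disappears in two natural situations.

\begin{corollary}\label{cor}
Let $d\ge2$ and $P,Q\in\mathcal P_d$. Each of the following implies $Q\in\{P,\check P\}$.
\begin{enumerate}
\item[(i)] $P$ and $Q$ are empirical measures of samples of size $n$, the first sample consists of distinct points no three of which are collinear, and (b) holds for one $q\in(1,\infty)\setminus\mathcal E_n$.
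\item[(ii)] $P$ and $Q$ have at most $n$ atoms each, and (b) holds for $n$ distinct $q\in(1,\infty)\setminus\mathcal E_n$.
\end{enumerate}
\end{corollary}

The idea of the proof of Theorem~\ref{th:main} is as follows. Take $d=2$, and rotate $u$ until the line $u^\top x=c$, with $c$ optimal, meets an atom. Near this direction, $N_P^p$ is a series in real powers $t^r$ of the rotation parameter. Multiply each $t^r$ by $e^{\chi(r)}$, where $\chi$ is additive and vanishes on the integers. The new series turns out to be $N^p$ for the \emph{same atoms with different weights}. Changing the weights moves the minimizer $c$, and this restores the variable that the minimization removed. Such rescalings are standard automorphisms of generalized power series, and our use of the irrationality of $p$ is in the spirit of the functional transcendence arguments of \citet{Ax}.

\section{Illustrations}\label{sec:ex}

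For $d=1$ the depth depends on just two numbers, so $d\ge2$ is necessary. The following planar examples, all with equal weights, concern the other hypotheses.

\medskip
\emph{$\diamond$ Collinear points.} By \eqref{eq:bal}, the depth of the sample $\{\pm ae_1,\pm be_1,\pm e_2\}$ depends on $a,b>0$ only through $a^p+b^p$. So the collinearity assumption in Corollary~\ref{cor}(i) cannot be dropped.

\medskip
\emph{$\diamond$ The values $q=2k/(2k-1)$.} Here $p=2k$, so $N_P$ depends only on the moments of order at most $2k$. For the vertices of a regular $(2k+1)$-gon, these moments do not change under rotations about the center. All rotated copies have the same depth, so $2k/(2k-1)\in\mathcal E_{2k+1}$ by Corollary~\ref{cor}(i). In particular $\bigcup_n\mathcal E_n$ is infinite, and the finite set in Theorem~\ref{th:finite} must depend on $n$.

\medskip
\emph{$\diamond$ The value $q=4$.} For the vertices of a triangle, the numbers $\eta_i=g_i-1$ are determined by $x$ and have sum zero. Three numbers with sum zero satisfy $\sum\eta_i^4=\frac12(\sum\eta_i^2)^2$. Hence $S_4=(3/2)^{1/4}S_2$, and all triangles with the same mean and covariance have the same depth. Thus $4\in\mathcal E_3$, although $p=4/3$ is not an integer.

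\medskip
\emph{$\diamond$ The endpoints.} Compare a triangle $\{x_1,x_2,x_3\}$ of mean $\mu$ with the six points $\mu+(x_i-x_j)/2$, $i\ne j$. Let $R(u)=\max_iu^\top x_i-\min_iu^\top x_i$. Both samples have $N(u)=R(u)/2$ for $q=1$, and $N(u)=R(u)/3$ for $q=\infty$. So $\LD_1$ and $\LD_\infty$, even together, do not distinguish the triangle from a symmetric hexagon.

\section{Concluding remarks}\label{sec:end}

For admissible $q$ and $d\ge2$, we have found exactly which members of $\mathcal P_d$ share an $L_q$-norm zonoid depth. Apart from balanced data, an exact contour discloses the whole data set up to reflection. This is a uniqueness statement, and we make no claim about stable recovery from a contour known only approximately. We have not determined the sets $\mathcal E_n$. For instance, we do not know whether the value $q=8$, used in the plots of \citet{LLL}, is ever exceptional. Distributions with infinite support are also outside the scope of our results.

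\section*{Appendix: Detailed proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
Substituting $\eta=g-1$ shows that $S_q(x,P)$ is the gauge, evaluated at $x-\mu_P$, of
\[
B_P=\{E(\eta X):\ E\eta=0,\ \|\eta\|_{L_q}\le1\}.
\]
The support function of $B_P$ at $u$ is the norm of $u^\top X$ as a functional on the mean-zero subspace of $L_q(P)$. The annihilator of this subspace consists of the constants, so that norm is $N_P(u)$. It is positive for $u\neq0$ because the covariance is nonsingular.
\end{proof}

Until the end of the proof of Theorem~\ref{th:main}, $q$ is admissible. Equivalently, $1,p,p^2$ are linearly independent over $\mathbb Q$.

A \emph{configuration} is a nonzero, finitely supported, positive measure $P=\sum w_i\delta_{x_i}$ of any total mass. Balanced configurations are defined as before; every configuration carried by a line is balanced. Put
\[
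V_P(u)=\min_c\sum_iw_i|u^\top x_i-c|^p .
\]
The minimizer $c_P(u)$ is the unique root of
\begin{equation}\label{eq:stat}
\sum_iw_i(u^\top x_i-c)\sg=0 .
\end{equation}
We call $L_i(u)=u^\top x_i-c_P(u)$ the \emph{residuals}, and we use three standard facts.
\begin{enumerate}
\item[(F1)] $c_P$ is odd and homogeneous of degree one, and it is continuous in $u$ and in the weights. By the implicit function theorem, $c_P$ and $V_P$ are analytic wherever no residual vanishes.
\item[(F2)] The root of \eqref{eq:stat} is nondecreasing in each $u^\top x_i$ and commutes with a common shift. Hence $|c_P(u)-c_P(v)|\le\max_i|(u-v)^\top x_i|$.
\item[(F3)] Since the minimizer is unique, $V_P$ is differentiable in $u$ and in the weights, and it may be differentiated with $c$ held fixed. In particular $\partial V_P/\partial w_i=|L_i|^p$, also as a one-sided derivative at $w_i=0$.
\end{enumerate}
We write $Q\simeq P$ if $Q=\sum_i|\kappa|^{-p}w_i\delta_{\kappa x_i+\beta}$ for some real $\kappa\ne0$ and some vector $\beta$. This equivalence relation preserves $V$ and the property of being balanced.

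The first lemma is the classical independence of powers of linear forms.

\begin{lemma}\label{lem:ind}
Let $r$ be a real number that is not an integer, and let $\ell_1,\dots,\ell_m$ be nonzero, pairwise nonproportional linear forms. If $\sum_j\alpha_j|\ell_j|^r$ or $\sum_j\alpha_j\ell_j^{\langle r\rangle}$ vanishes on a nonempty open set, then all $\alpha_j$ are zero.
\end{lemma}

\begin{proof}
Choose $u$ in the set with all $\ell_j(u)\ne0$. The signs are constant near $u$, so it suffices to treat the first sum. Choose $v$ so that the ratios $\rho_j=\ell_j(v)/\ell_j(u)$ are distinct. Differentiating $k$ times in direction $v$ gives $\sum_j\alpha_j|\ell_j(u)|^r\rho_j^k=0$ for all $k\ge0$. This is a Vandermonde system.
\end{proof}

By homogenization, the functions $s\mapsto|a-s|^p$, $a\in\R$, are linearly independent on every open interval.

\begin{lemma}\label{lem:bal}
If $P$ is balanced with hub $\gamma$, then $c_P(u)=u^\top\gamma$ for all $u$. Conversely, if this equality holds on a nonempty open set, then $P$ is balanced with hub $\gamma$.
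\end{lemma}

\begin{proof}
At $c=u^\top\gamma$, the left side of \eqref{eq:stat} equals
\[
\sum_\ell\Big(\sum_{x_i=\gamma+r_ie_\ell}w_ir_i\sg\Big)(u^\top e_\ell)\sg .
\]
The first assertion follows at once, and the second follows from Lemma~\ref{lem:ind}.
\end{proof}

We now work in the plane. Write $x_i=(a_i,b_i)$, and call $\{b=0\}$ \emph{the axis}. A germ of a function of $t$ at $0^+$ is \emph{regular of order $v$} if it has the form
\begin{equation}\label{eq:reg}
t^v\,\Phi(t^{r_1},\dots,t^{r_N}),\qquad r_j>0,\quad \Phi\text{ analytic at }0,\quad\Phi(0)\ne0 .
\end{equation}

\begin{lemma}\label{lem:exp}
Let $P$ be a planar configuration with $c_P(0,1)=0$ and with an atom off the axis. After a horizontal translation of $P$, the germ $c(t)=c_P(t,1)$ is either zero or regular of some order $v>1$. In the second case, if the origin is an atom, then
\[
v\in\mathbb N\cup\{p-1\}\ \text{ when }p>2,\qquad (p-1)v\in\mathbb N\ \text{ when }p<2 .
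\]
\end{lemma}

\begin{proof}
If $p>2$, or if there is no atom on the axis, translate so that $\sum_{b_i\ne0}w_i|b_i|^{p-2}a_i=0$. Otherwise translate so that $\sum_{b_i=0}w_ia_i\sg=0$. Let $w_0\ge0$ be the mass now at the origin, and put
\[
g(t,c)=\sum_{b_i\ne0}w_i(b_i+ta_i-c)\sg,\qquad h(s)=\sum_{b_i=0,\ a_i\ne0}w_i(a_i-s)\sg .
\]
Both functions are analytic near zero, and $g(0,0)=0$. The first normalization gives $g(t,0)=O(t^2)$, and the second gives $h(0)=0$.

Write $g(t,c)=g(t,0)-c\,g_1(t,c)$ and $h(s)=h(0)-s\,h_1(s)$. Then $g_1$ and $h_1$ are analytic, $A:=g_1(0,0)>0$, and $h_1(0)>0$ unless the sum defining $h$ is empty. Equation \eqref{eq:stat} becomes
\begin{equation}\label{eq:E}
g(t,0)+h(0)t^{p-1}=c\,g_1(t,c)+t^{p-2}c\,h_1(c/t)+w_0\,c\sg .
\end{equation}
If the left side is the zero germ, then $c(t)=0$. Otherwise the left side is regular, with leading term $Ct^m$, say.

Substitute $c=t^vy$ with $v>1$. The three terms on the right, when present, have orders
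\[
v,\qquad v+p-2,\qquad (p-1)v .
\]
This list is strictly increasing for $p>2$ and strictly decreasing for $p<2$. We choose $v$ so that the lowest order present equals $m$.
\begin{itemize}
\item Under the first normalization, take $v=m$. Here $m$ is an integer at least $2$, or else $p>2$ and $m=p-1$.
\item Under the second normalization, $m$ is a positive integer. Take $v=m+2-p$ if $w_0=0$, and $v=m/(p-1)$ if $w_0>0$.
\end{itemize}
In each case $v>1$. Divide \eqref{eq:E} by $t^m$. The resulting equation is analytic in $y\ne0$ and in finitely many positive powers of $t$. When these powers are set to zero, it becomes, respectively,
\[
C=Ay,\qquad C=h_1(0)y,\qquad C=w_0\,y\sg .
\]
Each has a simple nonzero root. The analytic implicit function theorem gives a solution of \eqref{eq:E} that is regular of order $v$, and by uniqueness this solution is $c(t)$.
\end{proof}

Call $P$ \emph{normalized} if it has been placed as in Lemma~\ref{lem:exp} and its proof, and none of the germs $L_i(t,1)=b_i+ta_i-c(t)$ is zero. Each of these germs is then regular. Its order $v_i$ is $0$ for atoms off the axis, $1$ for atoms on the axis other than the origin, and $v$ for an atom at the origin.

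\begin{lemma}\label{lem:rew}
Let $P,Q$ be normalized, with $V_P(t,1)=V_Q(t,1)$ for small $t>0$. Let $\chi:\R\to\R$ be $\mathbb Q$-linear with $\chi(1)=0$. Put
\[
\lambda(v)=\chi(pv)-p\chi(v),\qquad P_z=\sum_ie^{z\lambda(v_i)}w_i\delta_{x_i},
\]
and define $Q_z$ in the same way. For every $z\in\R$, we have $V_{P_z}(t,1)=V_{Q_z}(t,1)$ for all sufficiently small $t>0$. The residuals of $P_z$ and $Q_z$ are regular, with the same orders as those of $P$ and $Q$.
\end{lemma}

\begin{proof}
Finite sums of regular germs form a ring. Each element has an absolutely convergent expansion $\sum_r\alpha_rt^r$ with finitely many exponents below any bound. The expansion is unique, because a nonzero series of this kind is asymptotic to its first term. Define
\[
\sigma\Big(\sum_r\alpha_rt^r\Big)=\sum_r\alpha_re^{z\chi(r)}t^r .
\]
Since $\chi$ is additive, $\sigma$ sends the germ \eqref{eq:reg} to
\[
e^{z\chi(v)}t^v\,\Phi\big(e^{z\chi(r_1)}t^{r_1},\dots,e^{z\chi(r_N)}t^{r_N}\big),
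\]
and $\sigma$ is a ring homomorphism. It fixes $t$ and the constants.

If $L$ is the germ \eqref{eq:reg}, then $|L|^p=t^{pv}|\Phi|^p(t^{r_1},\dots,t^{r_N})$ is regular too, and so is $L\sg$. The formula above gives the first of the identities
\[
\sigma(|L|^p)=e^{z\lambda(v)}|\sigma L|^p,\qquad \sigma(L\sg)=e^{z\lambda(v)}(\sigma L)\sg ,
\]
and the second follows from $L\cdot L\sg=|L|^p$.

Apply $\sigma$ to $\sum_iw_iL_i\sg=0$, noting that $\sigma L_i=b_i+ta_i-\sigma c$. We obtain \eqref{eq:stat} for $P_z$, with root $\sigma c$. So the residuals of $P_z$ are the germs $\sigma L_i$, and
\[
V_{P_z}(t,1)=\sum_ie^{z\lambda(v_i)}w_i|\sigma L_i|^p=\sigma\big(V_P(t,1)\big).
\]
The same holds for $Q$, which proves the lemma.
\end{proof}

The next lemma shows that one free weight parameter is enough for identification.

\begin{lemma}\label{lem:leg}
Let $P=P^0+P^1$ and $Q=Q^0+Q^1$ be partitions of the atoms of two planar configurations, where $P^1$ and $Q^1$ are nonzero and lie on the axis. Suppose that $P$ is not balanced, and that
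\[
V_{P^0+\zeta P^1}(t,1)=V_{Q^0+\zeta Q^1}(t,1)
\]
for all $t\in(0,t_0)$ and all $\zeta$ in a nonempty open interval $J\subset(0,\infty)$. Then $Q\simeq P$.
\end{lemma}

\begin{proof}
Put
\[
G(t,s)=\sum_{P^0}w_i|b_i+t(a_i-s)|^p,\qquad H(s)=\sum_{P^1}w_i|a_i-s|^p ,
\]
and use tildes for the corresponding objects of $Q$. With $c=ts$, the hypothesis says that $G+\zeta t^pH$ and $\tilde G+\zeta t^p\tilde H$ have the same minimum over $s$. Let $s(t,\zeta)$ and $\tilde s(t,\zeta)$ be the minimizers. Differentiating in $\zeta$ by (F3), and then subtracting, gives
\begin{equation}\label{eq:GH}
H(s)=\tilde H(\tilde s),\qquad G(t,s)=\tilde G(t,\tilde s).
\end{equation}

Fix $\zeta_1\in J$. Suppose that $H'(s(t,\zeta_1))=0$ for all $t\in(0,t_0)$. Then $s(t,\zeta_1)$ is the minimizer $s_H$ of $H$, and $\partial_sG(t,s_H)=0$. Hence $c_P(t,1)=ts_H$, and Lemma~\ref{lem:bal} makes $P$ balanced. So there is a $t_1$ such that $s_1=s(t_1,\zeta_1)$ satisfies $H'(s_1)\neq0$.

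For $(t,s)$ near $(t_1,s_1)$, the number $\zeta=-\partial_sG(t,s)/(t^pH'(s))$ lies in $J$, and $s=s(t,\zeta)$. Thus \eqref{eq:GH} holds on an open rectangle of independent variables $(t,s)$, with $\tilde s$ continuous. Pass to a smaller rectangle on which $H$ is strictly monotone and $H(s)>\min\tilde H$. There $\tilde s$ stays on one side of the minimizer of $\tilde H$. The first equation in \eqref{eq:GH} therefore gives $\tilde s=\psi(s)$, where $\psi$ is continuous, injective and independent of $t$.

For fixed $s$, homogenizing the second equation gives
\begin{equation}\label{eq:view}
\sum_{P^0}w_i\big|u_1(a_i-s)+u_2b_i\big|^p=\sum_{Q^0}\tilde w_j\big|u_1(\tilde a_j-\psi(s))+u_2\tilde b_j\big|^p
\end{equation}
on an open set of $u$. For all but finitely many $s$, the slopes $(a_i-s)/b_i$ of the off-axis atoms of $P$ are distinct, and so are the slopes $(\tilde a_j-\psi(s))/\tilde b_j$ for $Q$. Lemma~\ref{lem:ind} then gives a bijection $\pi$ between the off-axis atoms with
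\begin{equation}\label{eq:match}
\frac{a_i-s}{b_i}=\frac{\tilde a_{\pi(i)}-\psi(s)}{\tilde b_{\pi(i)}},\qquad w_i|b_i|^p=\tilde w_{\pi(i)}|\tilde b_{\pi(i)}|^p .
\end{equation}
There are finitely many bijections, and each satisfies \eqref{eq:match} on a relatively closed set of $s$. So one of them satisfies it on an open interval. Since $P$ is not balanced, it has an off-axis atom. Hence $\psi(s)=\kappa s+\beta$ on that interval, with $\kappa\neq0$, and every off-axis atom satisfies
\[
\tilde b_{\pi(i)}=\kappa b_i,\qquad \tilde a_{\pi(i)}=\kappa a_i+\beta,\qquad \tilde w_{\pi(i)}=|\kappa|^{-p}w_i .
\]
Cancel these atoms from \eqref{eq:view}, divide by $|u_1|^p$, and add the first equation of \eqref{eq:GH}. On an interval of $s$ we get
\[
\sum_{b_i=0}w_i|a_i-s|^p=\sum_{\tilde b_j=0}|\kappa|^p\tilde w_j\,\big|(\tilde a_j-\beta)/\kappa-s\big|^p .
\]
By Lemma~\ref{lem:ind}, the atoms on the axis correspond under the same map and the same rescaling of weights.
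\end{proof}

\begin{proposition}\label{prop:plane}
Let $P,Q$ be planar configurations, not both balanced. If $V_P=V_Q$ on a nonempty open set, then $Q\simeq P$.
\end{proposition}

\begin{proof}
We use strong induction on the total number of atoms. Assume that $P$ is not balanced. Then $P$ does not lie on a line, so $V_P(u)>0$ for $u\ne0$, and $Q$ has more than one atom.

Suppose that $Q$ is balanced and has an atom at its hub. Deleting this atom leaves a balanced configuration with the same $V$. By induction it is equivalent to $P$, which is impossible. Lemma~\ref{lem:bal} now shows that no residual of $P$ or $Q$ vanishes on a nonempty open set.

Call a unit vector \emph{critical} if some residual of $P$ or $Q$ vanishes there. The critical set is closed and nowhere dense in the circle. It is nonempty, because residuals are odd and continuous. By homogeneity and (F1), $V_P=V_Q$ on an entire component arc of its complement. Choose orthonormal coordinates in which $(0,1)$ is an endpoint of this arc and the directions of $(t,1)$ belong to the arc for small $t>0$.

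Translate $P$ and $Q$ separately so that $c_P(0,1)=c_Q(0,1)=0$. At least one of them has an atom on the axis, since $(0,1)$ is critical. Both have atoms off the axis, since $V_Q(0,1)=V_P(0,1)>0$. After horizontal translations both are normalized. There are three cases.

\medskip
\emph{Case 1: neither configuration has an atom at the origin.} Choose $\chi$ with $\chi(1)=0$ and $\chi(p)=1$. Then $\lambda(0)=0$ and $\lambda(1)=1$.

\medskip
\emph{Case 2: one of them has an atom at the origin whose residual has noninteger order.} Choose $\chi$ with $\chi(1)=\chi(p)=0$, so that $\lambda$ vanishes on the integers. If $p>2$, also require $\chi(p^2)=1$, which gives $\lambda(p-1)=1$. If $p<2$, instead require $\chi(1/(p-1))=-1$. For $v=k/(p-1)$ with $k\in\mathbb N$ we have $pv=k+v$, so $\lambda(v)=k(p-1)>0$. Both choices are possible because $1,p,p^2$ are linearly independent over $\mathbb Q$.

\medskip
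We finish these two cases together. Let $P^1$ and $Q^1$ consist of the atoms with $\lambda(v_i)\ne0$. They lie on the axis and are not both zero. By Lemma~\ref{lem:exp}, the atoms of $P^1$ have a common order $v$ with $\lambda(v)>0$, and those of $Q^1$ have a common order $\tilde v$ with $\lambda(\tilde v)>0$.

By Lemma~\ref{lem:rew}, the closed sets
\[
\{z:\ V_{P_z}(t,1)=V_{Q_z}(t,1)\text{ for all }t\in(0,1/j)\},\qquad j\in\mathbb N,
\]
cover $\R$. By Baire's theorem, one of them contains an open interval. Differentiate the identity in $z$ at a point of this interval. By (F3), the left side becomes zero if $P^1=0$, and otherwise has exact order $t^{pv}$ as $t\downarrow0$. The same applies to the right side with $Q^1$ and $\tilde v$. So $P^1$ and $Q^1$ are both nonzero, and $v=\tilde v$. Lemma~\ref{lem:leg}, with $\zeta=e^{z\lambda(v)}$, gives $Q\simeq P$.

\medskip
\emph{Case 3: there is an atom at the origin, and all such atoms have residuals of integer order.} By Lemma~\ref{lem:exp}, $p>2$. The argument in this case does not use the assumption that $P$ is the unbalanced configuration. We may therefore suppose that $P$ has mass $w_0>0$ at the origin, with order $k\ge2$.

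Let $P^0$ be the part of $P$ off the axis, and $P^1$ the part on the axis outside the origin. Define $Q^0,Q^1$ likewise. Take $\chi$ as in Case 1, so that $\lambda(j)=j$ for integers $j$. With $\zeta=e^z$, Lemma~\ref{lem:rew} concerns
\[
P(\zeta)=P^0+\zeta P^1+\zeta^kw_0\delta_0,\qquad Q(\zeta)=Q^0+\zeta Q^1+\zeta^{\tilde k}\tilde w_0\delta_0 ,
\]
where $\tilde w_0\geq 0$ and $\tilde k\ge2$. (If $\tilde w_0=0$, take $\tilde k=2$.)

Let $c_\zeta(t)=c_{P(\zeta)}(t,1)$. The following estimates, as $t\downarrow0$, are uniform in $\zeta\in[0,1]$. We have $c_\zeta(0)=0$, so $c_\zeta=O(t)$ by (F2). The atoms on the axis therefore contribute $O(t^{p-1})$ to \eqref{eq:stat}, and so $g(t,c_\zeta)=O(t^{p-1})$. Since $g(t,0)=O(t^2)$ and $A>0$, it follows that $c_\zeta=o(t)$. Equation \eqref{eq:E} for $P(\zeta)$ now gives
\[
g(t,0)+\zeta h(0)t^{p-1}=(A+o(1))\,c_\zeta(t).
\]
At $\zeta=1$ the order is the integer $k$. Hence $g(t,0)\sim Ct^k$ with $C\ne0$, and $h(0)t^{p-1}=o(t^k)$. Therefore
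\begin{equation}\label{eq:unif}
c_\zeta(t)\sim (C/A)\,t^k\qquad\text{uniformly in }\zeta\in[0,1].
\end{equation}
In the same way $c_{Q(\zeta)}(t,1)=o(t)$ uniformly, and the analogue of \eqref{eq:unif} holds if $\tilde w_0>0$.

So there is a $t_0>0$ such that no residual of $P(\zeta)$ or $Q(\zeta)$ vanishes for $0<t<t_0$ and $0\le\zeta\le1$. By Lemma~\ref{lem:rew} and analyticity in $t$,
\[
V_{P(\zeta)}(t,1)=V_{Q(\zeta)}(t,1)\qquad(0<t<t_0,\ 0<\zeta\le1).
\]
Letting $\zeta\downarrow0$ gives $V_{P^0}=V_{Q^0}$ on an open cone. By \eqref{eq:unif} and Lemma~\ref{lem:bal}, $P^0$ is not balanced. The induction hypothesis gives $Q^0\simeq P^0$, through a map $x\mapsto\kappa x+\beta$. Both $c_{P^0}(t,1)$ and $c_{Q^0}(t,1)$ are $o(t)$, so $\beta=0$. Replacing $Q$ by an equivalent configuration, we may assume $Q^0=P^0$.

Next differentiate in $\zeta$ at $\zeta=0$. Since $k,\tilde k\ge2$, (F3) gives
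\[
\sum_{P^1}w_i|a_i-s|^p=\sum_{Q^1}\tilde w_j|\tilde a_j-s|^p\qquad\text{at }s=c_0(t)/t .
\]
By \eqref{eq:unif}, these values of $s$ cover an open interval. Lemma~\ref{lem:ind} gives $P^1=Q^1$.

Now $P$ and $Q$ differ at most in their mass at the origin. Whether $c=0$ solves \eqref{eq:stat} does not depend on that mass. So for $u=(t,1)$ with $0<t<t_0$, the minimizer is nonzero for every value of the mass. By (F3), $V$ is strictly increasing in it. The two masses are therefore equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:dual} and \eqref{eq:bal}, (c) implies that the depths agree everywhere, which gives (a) and (b).

We next show that each of (a) and (b) implies
\begin{equation}\label{eq:red}
\mu_P=\mu_Q,\qquad V_P=V_Q\text{ on a nonempty open set }U .
\end{equation}
For (b) this follows from Proposition~\ref{prop:dual}, since the mean is the center of the contour and $V_P=N_P^p$.

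For (a), note that $N_P$ is differentiable away from $0$ by (F3). It is also a strictly convex norm. Indeed, if $N_P(u)=N_P(v)=N_P((u+v)/2)$, then strict convexity of $L_p$ forces the residuals at $u$ and $v$ to agree, so $(u-v)^\top X$ is constant and $u=v$. By Proposition~\ref{prop:dual}, $S_q(x,P)$ is the dual norm of $x-\mu_P$. Hence the duality map $D_P=\nabla(S_q(\cdot,P)^2/2)$ is a homeomorphism of $\R^d$, and
\[
N_P(D_P(x))=S_q(x,P),\qquad D_P(x)^\top(x-\mu_P)=S_q(x,P)^2 .
\]
If the depths agree on an open set $O$, then $D_P=D_Q$ on $O$. On the open set $U=D_P(O)$ we get $N_P=N_Q$ and $u^\top(\mu_P-\mu_Q)=0$. This proves \eqref{eq:red}.

It remains to derive (c) from \eqref{eq:red}. If both distributions are balanced, then \eqref{eq:bal} and Lemma~\ref{lem:ind} give $m_P=m_Q$. Otherwise we may assume that $P$ is not balanced and that $\mu_P=\mu_Q=0$. By Lemma~\ref{lem:bal}, the zero sets of the residuals of $P$ are nowhere dense, so $c_P$ is analytic on some ball in $U$. It is not affine there, for homogeneity would make it linear and $P$ would be balanced. So its Hessian is nonzero throughout a smaller ball $U'$.

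Given $u\in U'$, choose $v$ with $\partial_v^2c_P(u)\ne0$. Let $P^*$ and $Q^*$ be the images of $P$ and $Q$ under $x\mapsto(v^\top x,u^\top x)$. The function $c_{P^*}(t,1)=c_P(u+tv)$ is not affine in $t$, so $P^*$ is not balanced. Also $V_{P^*}=V_{Q^*}$ near $(0,1)$. Proposition~\ref{prop:plane} gives $Q^*\simeq P^*$. Both have mass one and mean zero, so $\kappa=\pm1$ and $\beta=0$. The moment generating functions of $P$ and $Q$ therefore satisfy
\[
\big(M_Q(u)-M_P(u)\big)\big(M_Q(u)-M_P(-u)\big)=0\qquad(u\in U').
\]
Both factors are analytic on $\R^d$, so one of them vanishes identically. Thus $Q\in\{P,\check P\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
We use the theorem of \citet{Wilkie} that the real exponential field is o-minimal: every subset of $\R$ defined by a first-order formula in $+,\cdot,<,\exp$ is a finite union of points and intervals.

A member of $\mathcal P_d$ has at least $d+1$ atoms. For given $n$, there are therefore finitely many choices of the dimension and of the two numbers of atoms. Fix one choice. The function $(y,r)\mapsto|y|^r$, $r>0$, is definable from $\exp$. Hence membership in $\mathcal P_d$, the graph of $\LD_q$, and the statements (a), (b), (c) are all given by first-order formulas in $q$, the atoms and the weights. In (c), a sum over the atoms on a line is expressed by a finite disjunction over the possible sets of such atoms.

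So $\mathcal E_n$ is a finite union of points and intervals. By Theorem~\ref{th:main} it is countable, and hence it is finite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that $Q\notin\{P,\check P\}$. Then, for each $q$ under consideration, both measures are balanced, $\mu_P=\mu_Q$ and $m_P=m_Q$. A line through a hub that contains an atom other than the hub contains atoms on both sides of the hub. We show that $P=Q$, which is a contradiction.

(i) No three points of the first sample are collinear. So its hub is not an atom, and the sample consists of $n/2$ pairs on distinct lines through the hub. Since $m_P=m_Q$, the second sample has at least two observations, different from its hub, on each of $n/2$ parallel lines through its hub. This accounts for all its observations. The weights are equal, so every pair is symmetric about its hub, and both hubs equal the common mean. Now $m_P=m_Q$ makes the radii of corresponding pairs equal, and $P=Q$.

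(ii) We first show that the hub of $P$ does not depend on $q$. Suppose that $\gamma_0\ne\gamma_1$ are hubs for two exponents. Take a plane through them that contains an atom off the line joining them. Use affine coordinates on it with $\gamma_j=(j,0)$, $j=0,1$. Let $K_j$ be the maximum of $(a-j)/b$ over the atoms $(a,b)$ in this plane with $b\ne0$. Since $\gamma_j$ is a hub, this maximum is attained both with $b>0$ and with $b<0$. The atoms with $b>0$ give $K_1<K_0$, and those with $b<0$ give $K_0<K_1$. This is impossible. The same argument applies to $Q$.

Recall that a nontrivial sum $\sum_j\alpha_j\rho_j^{\,p}$ with at most $n$ distinct positive bases $\rho_j$ has at most $n-1$ real zeros $p$, by Rolle's theorem. On each line through the hub, the balance equation holds for $n$ exponents. So $P$ and $Q$ are symmetric about their hubs, and the hubs equal the common mean $\mu$. Each equation $m_P(\ell)=m_Q(\ell)$ now involves at most $n/2+n/2$ distinct positive radii and holds for $n$ exponents. Hence $P$ and $Q$ agree away from $\mu$. Both have mass one, so $P=Q$.
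\end{proof}

\end{document}
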